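# The Optimal Burn-in of High-Dimensional Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lou, Schmidt-Hieber and Wu (2025) proved dimension-free $\ell^s$-norm bounds for stochastic gradient descent (SGD) with a constant learning rate. Their bounds take effect after about $s\kappa^2$ samples, where $\kappa$ is the condition number in $\ell^s$. In the Euclidean norm, convexity of the sample losses shortens this burn-in to order $\kappa$. We show that no such improvement exists for any $s>2$. Every estimator needs order $s\kappa^2$ samples, even if it observes whole loss functions, the population Hessian is the identity, and each sample loss has Euclidean condition number at most three. We also determine what can be achieved with fewer samples. Between the Euclidean and the $\ell^s$ burn-in, the minimax risk grows as a power of the dimension. We find the exact exponent and show that SGD attains it with a learning rate far outside the range covered by the $\ell^s$ contraction theory.

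## 1 Introduction

A max-norm guarantee controls all coordinates of an estimator at once, which makes it a natural goal when the dimension $d$ is large. Deducing it from a Euclidean bound can cost a factor $\sqrt d$. Li et al. (2025) avoid this factor for SGD by working directly in $\ell^s$, but they need a small learning rate and hence many samples. We ask whether any method can do with fewer.

The goal is to estimate
$$\beta^*=\arg\min_{\beta\in\mathbb R^d}G(\beta),\qquad G(\beta)=\mathbb E_{\xi\sim\Pi}\,g(\beta,\xi),$$
from i.i.d. samples $\xi_1,\dots,\xi_n$. SGD with learning rate $\alpha$ is
$$\beta_k=\beta_{k-1}-\alpha\nabla g(\beta_{k-1},\xi_k).$$
Suppose that $G$ is $\mu$-strongly convex and the stochastic gradients are $L$-Lipschitz, both in the $\ell^s$ sense, and put $\kappa=L/\mu$. For second moments, Theorems 1 and 2 of Li et al. require $\alpha\lesssim\mu/(sL^2)$. It then takes order $s\kappa^2$ samples to shrink the initial error by a constant factor. We call this sample size the *burn-in*. For the max-norm it is $\kappa^2\log d$.

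One might expect this to be pessimistic, because their assumptions allow nonconvex sample losses. For $s=2$ and convex sample losses, one may take $\alpha\asymp1/L$, and the burn-in falls to order $\kappa$ (Needell et al., 2016).

We prove that this gain is confined to $s=2$. Moreover, let $\lambda\le\kappa$ be the Euclidean condition number. When $\log\log d\ll\log\kappa\ll\log d$, we show that for $0<\theta<1$,
$$n=\lambda^{\theta}(\kappa^2)^{1-\theta}\quad\Longrightarrow\quad\text{minimax $\ell^s$ risk}=d^{\,\theta(1/2-1/s)+o(1)}.\tag{1}$$
The endpoint $\theta=0$ corresponds to the dimension-free theory of Li et al. The endpoint $\theta=1$ corresponds to the Euclidean theory combined with a comparison of norms. For example, if $\lambda=\kappa$ and $n=\kappa^{3/2}$, the best possible max-norm error is $d^{1/4+o(1)}$ times the noise level.

### 1.1 Our Contributions

**(1) A Sharp Burn-in for All Estimators.** For each finite $s>2$, the dimension-free burn-in is $s\kappa^2$ up to universal constants. For the max-norm, the factor $\log d$ is necessary as well. The lower bounds allow unlimited computation and arbitrary reuse of samples *(Section 2)*.

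**(2) The Exact Power of the Dimension.** We prove (1). The upper bound is an $\ell^s$ estimate for nonlinear SGD that holds up to the classical Euclidean learning rate. It also gives the worst-case size of the stationary distribution *(Section 3)*.

**(3) The Role of Nonlinearity.** Our hard problems have a quadratic population objective and nonquadratic sample losses. For finite $s$, quadratic sample losses with the same objective are strictly easier *(Section 4)*.

### 1.2 Related Works

*Stochastic Approximation in Non-Euclidean Norms.* Besides Li et al. (2025), upper bounds were obtained by Wainwright (2019) and Chen et al. (2020). Mou et al. (2022) attain the local asymptotic minimax risk in Banach spaces once the sample size exceeds a threshold that is quadratic in the Lipschitz constant. We study whether such a threshold is necessary and what happens below it.

*Lower Bounds.* Agarwal et al. (2012) use Fano's method to bound the oracle complexity of stochastic convex optimization. Closest to our question, Jiang and Pananjady (2026) prove local minimax bounds with a sample-size threshold governed by the multiplicative noise. They work in Hilbert norms. The problems in our Theorem 1 have a Euclidean burn-in of constant order, so their difficulty has a different source. To our knowledge, neither the $\ell^s$ burn-in lower bound nor (1) was known.

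*Techniques.* Attaching random terms of a loss to the words of an exponentially large code follows Feldman (2016), who used it to study empirical risk minimization. Our upper bound is a nonlinear, two-norm version of the perturbation expansion of Aguech et al. (2000); see also Bach and Moulines (2013). Section 4 combines control variates with a mistake bound in the spirit of Cesa-Bianchi et al. (1996).

### 1.3 Notation

We write $|x|_s$ for the $\ell^s$-norm, $\|M\|_{s\to s}$ for the induced matrix norm, and $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a real random variable $X$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d\ge8$, $s\in(2,\infty]$ and $2\le\lambda\le\kappa$. We set
$$\gamma=\frac12-\frac1s,\qquad \bar s=\min\{s,\log d\},\qquad K=\frac{\kappa}{\sqrt\lambda}.$$
On $\mathbb R^d$ we have $|x|_s\le|x|_2\le d^\gamma|x|_s$ and $|x|_s\le|x|_{\bar s}\le e|x|_s$.

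## 2 Optimality of the Burn-in

By rescaling $g$ and $\beta$, we normalize the strong convexity constant and the noise level to one.

**Assumption 1 (Convex Sample Losses).** Each $g(\cdot,\xi)$ is twice continuously differentiable, and $0\preceq\nabla^2g(\beta,\xi)\preceq\lambda I$ for all $\beta,\xi$.

**Assumption 2 (Diagonal Dominance).** For all $\beta$ and $i$,
$$\partial_i^2G(\beta)-\sum_{j\ne i}|\partial_i\partial_jG(\beta)|\ge1.$$

**Assumption 3 (Smoothness and Noise in $\ell^s$).** For all $\beta,\xi$, we have $\|\nabla^2g(\beta,\xi)\|_{s\to s}\le\kappa$ and $|\nabla g(\beta^*,\xi)|_s\le1$.

For even $s$, these conditions imply Assumptions 1–3 of Li et al. for every moment order $q$, with $\mu=1$, $L_{s,q}\le\kappa$ and $M_{s,q}\le1$. In particular, their Lemma 4 derives $\ell^s$-strong convexity from diagonal dominance. Our lower bounds therefore apply to their class. A symmetric matrix satisfies $\|M\|_{2\to2}\le\|M\|_{s\to s}$, so when $\lambda=\kappa$, Assumption 1 adds only convexity.

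Let $\mathcal F(b)$ consist of the problems $(g,\Pi)$ that satisfy Assumptions 1–3 and $|\beta^*|_s\le b$. Define
$$\mathcal R_n(b)=\inf_{\hat\beta}\ \sup_{\mathcal F(b)}\ \big\||\hat\beta-\beta^*|_s\big\|_2 .$$
The infimum is over all estimators based on the entire functions $g(\cdot,\xi_1),\dots,g(\cdot,\xi_n)$. The estimator $\hat\beta=0$ has risk at most $b$.

Our benchmark is the bound of Li et al. (2025, Theorem 2) in this normalization. The appendix includes its short proof for real $s$.

**Proposition 1 (Li et al.).** *On $\mathcal F(b)$, SGD with $\beta_0=0$ and $\alpha=1/(16\bar s\kappa^2)$ satisfies*
$$\big\||\beta_n-\beta^*|_s\big\|_2\le e\,b\exp\Big(-\frac{n}{64\bar s\kappa^2}\Big)+\frac{e}{2\kappa}.$$

**Theorem 1 (Lower bound on the burn-in).** *Let $\kappa\ge C$ and let $p\in[2,s]$ be an integer. If $n\le cp\kappa^2$ and $\gamma\log d\ge C(p+\log\kappa)$, then*
$$\mathcal R_n(b)\ge c\min\Big\{b,\ \frac1\kappa\,d^{\,c\gamma/(p+\log\kappa)}\Big\}.$$
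*This holds already for problems with $\nabla^2G=I$ and $\frac12I\preceq\nabla^2g\preceq\frac32I$.*

The proof shows that an error of this size occurs with probability at least $1/2$. The bound thus holds for every moment order $q\ge2$.

**Corollary 1.** *There is a universal constant $c_0>0$ such that the following hold for $\kappa\ge C$.*

*(i) Let $2<s<\infty$ and $b\ge C/\kappa$. The smallest $n$ with $\sup_d\mathcal R_n(b)\le c_0b$ lies between $cs\kappa^2$ and $Cs\kappa^2$.*

*(ii) Let $s=\infty$ and $\kappa^2\log\kappa\le n\le c\kappa^2\log d$. With $t=\kappa^2(\log d)/n$,*
$$\mathcal R_n(b)\ge c\min\{b,\ e^{ct}/\kappa\}.$$

Part (i) holds however small the noise is compared with the initial error $b$. In part (ii), the usual max-norm rate $\sqrt{(\log d)/n}$ equals $\sqrt t/\kappa$. For large $b$, falling short of $\kappa^2\log d$ samples by a factor $t$ therefore inflates the risk exponentially in $t$.

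## 3 Minimax Risk before the Burn-in

### 3.1 Lower Bound

Keeping track of the Euclidean condition number gives a sharper dependence on $d$ when $n\ll\kappa^2$.

**Theorem 2 (Dimension-dependent lower bound).** *Let $\lambda\le n\le c\kappa^2$. For every integer $J\ge0$ with $d\ge Cn(CK)^{J/\gamma}$,*
$$\mathcal R_n(b)\ge c\min\Big\{\frac b{\sqrt\lambda},\ \frac1{\sqrt n}\Big(\frac{c\kappa}{\sqrt n}\Big)^{J}\Big\}.$$
*This holds already for problems with $\nabla^2G=I$ and $\nabla^2g\succeq\frac14I$.*

### 3.2 SGD with Large Learning Rates

**Theorem 3 (Moment bound beyond the contraction range).** *Suppose Assumptions 1–3 hold and $0<\alpha\le1/(4\lambda)$. Let $J=\lceil\gamma\log d/\log K\rceil$. For all $k\ge0$,*
$$\big\||\beta_k-\beta^*|_s\big\|_2\le(1-\alpha)^{k/2}|\beta_0-\beta^*|_2+e\sqrt{\bar s\alpha}\,\sum_{j=0}^{J}\big(2\kappa\sqrt{\bar s\alpha}\big)^j .$$

If $\alpha\le1/(16\bar s\kappa^2)$, the sum is at most two, and we recover the stationary error $O(\sqrt{\bar s\alpha})$ of Li et al. For much larger $\alpha$ the last term dominates. With $\alpha$ close to $1/n$, that term has the same form as the lower bound in Theorem 2.

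### 3.3 The Exact Exponent

For $\alpha\le1/(4\lambda)$, SGD contracts in Euclidean mean square; see (13) below. It therefore has a unique stationary law $\pi_\alpha$ with finite second moment, and converges to it in the 2-Wasserstein distance, as in Dieuleveut et al. (2020).

**Theorem 4 (Minimax exponent).** *Fix $s\in(2,\infty]$ and $\theta\in(0,1)$. Let $d\to\infty$, with $2\le\lambda\le\kappa$, $\log\log d=o(\log\kappa)$ and $\log\kappa=o(\log d)$.*

*(i) If $n=\lambda^\theta\kappa^{2-2\theta+o(1)}$, then*
$$\mathcal R_n(\sqrt d)=d^{\,\theta\gamma+o(1)}.$$
*SGD with $\beta_0=0$ and $\alpha=4(\log d)/n$ attains this rate, both with its last iterate and with the average of the second half of its iterates.*

*(ii) If $1/\alpha=\lambda^\theta\kappa^{2-2\theta+o(1)}$ and $\beta^\circ\sim\pi_\alpha$, then*
$$\sup_{\mathcal F(\sqrt d)}\big\||\beta^\circ-\beta^*|_s\big\|_2=d^{\,\theta\gamma+o(1)}.$$

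In particular, acceleration, variance reduction, second-order information and multiple passes cannot improve the exponent of SGD.

## 4 Quadratic Sample Losses

Lower bounds for strongly convex problems are often built from quadratics. The next result shows that, for finite $s$, quadratics with $\nabla^2G=I$ cannot give Theorem 1.

**Proposition 2.** *Let $2<s<\infty$. Consider the problems in $\mathcal F(b)$ for which $\nabla^2G=I$ and every $g(\cdot,\xi)$ is quadratic. There is an estimator that satisfies, on all of them,*
$$\big\||\hat\beta-\beta^*|_s\big\|_2\le2\sqrt{\frac sn}\,\big(1+2\kappa b\,n^{-1/s}\big).$$

For fixed $s$ and $b\ge1$, the burn-in on this subclass is thus $O(\kappa^{2s/(s+2)})$, which is $o(\kappa^2)$.

## 5 Proof Sketches

### 5.1 Hiding the Noise at the Minimizer

We start from a mean estimation problem: recover a codeword $z$ from noisy observations $y$ with mean $z$. The loss $\frac12|x|_2^2-\langle y,x\rangle$ has the large gradient $z-y$ at its population minimizer.

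Near each codeword we add a perturbation with a random sign. When the sign is positive, the perturbation cancels the gradient at that codeword. The true codeword always receives a positive sign, and all others receive fair signs. The perturbations have mean zero, so the population objective is unchanged. The signs reveal at most one bit per sample, which is harmless for a code with $2^{Cn}$ words.

### 5.2 Restoring Convexity

A strongly convex loss cannot have zero gradient at several codewords. We therefore use $J+1$ levels, each holding a scaled copy of $z$. Level $l-1$ locates the codeword at which the gradient of level $l$ is cancelled. Only level $0$ keeps its noise.

Level $l-1$ is spread over $r$ times as many coordinates as level $l$. The interaction between them is then $r^\gamma$ times weaker in $\ell^2$ than in $\ell^s$, and this preserves convexity. In $\ell^s$, the signal grows by a factor of order $\kappa\sqrt{p/n}$ per level. For Theorem 2, concentrating the curvature on random Hadamard directions lets us take $r^\gamma\asymp K$.

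### 5.3 Combining Two Norms

For the upper bound, we approximate SGD by a sequence of processes, each driven by the noise evaluated at the previous one. Each step multiplies the $\ell^s$ size by about $\kappa\sqrt{\bar s\alpha}$ and the Euclidean remainder by $\sqrt{\alpha\lambda}$. The two contributions balance when $K^J\approx d^\gamma$, which is also the depth of the hard instance.

## 6 Conclusions and Discussion

The burn-in in the theory of Li et al. is optimal over all estimators, and it stays optimal for convex, well-conditioned sample losses. With fewer samples, a polynomial dependence on $d$ is unavoidable, and SGD with a large learning rate has the best exponent.

Our hard problems have dimension at least a power of $\kappa$. They do not rule out improvements for particular models, such as dense linear regression with $\kappa\asymp d$. Theorem 3 uses diagonal dominance and almost-sure bounds, which are stronger than the assumptions of Li et al. We do not determine the $d^{o(1)}$ factors in Theorem 4 or the optimal dependence on the moment order $q$.

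## 7 Technical Appendices

### 7.1 Some Useful Facts

Let $p\ge2$ be real and put $\nu(v)=|v|_p$. For $v\neq0$, differentiation and Hölder's inequality give
$$|\langle\nabla\nu(v),h\rangle|\le|h|_p,\qquad 0\le h^\top\nabla^2\nu(v)h\le(p-1)\frac{|h|_p^2}{|v|_p}.\tag{2}$$
The second derivative of $\nu^2$ in direction $h$ is thus at most $2p|h|_p^2$. By Taylor's formula, square-integrable random vectors with $\mathbb E[Y\mid X]=0$ satisfy
$$\mathbb E|X+Y|_p^2\le\mathbb E|X|_p^2+p\,\mathbb E|Y|_p^2 .\tag{3}$$
This inequality is classical; see Pinelis (1994) and Lemma 2 of Li et al.

We also use the following standard results.

*Co-coercivity* (Nesterov, 2004, Theorem 2.1.5). If $0\preceq\nabla^2f\preceq\lambda I$, then
$$|\nabla f(x)-\nabla f(x')|_2^2\le\lambda\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.$$

*Fano's inequality.* Let $z$ be uniform on a finite set $\mathcal Z$, and draw $n$ i.i.d. observations from $\Pi_z$. For any reference law $\Pi_0$, every estimator of $z$ is wrong with probability at least
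$$1-\frac{n\max_z\mathrm{KL}(\Pi_z\|\Pi_0)+\log2}{\log|\mathcal Z|}.$$

*Clarkson's inequality.* For $2\le s<\infty$,
$$\Big|\frac{x+x'}2\Big|_s^s+\Big|\frac{x-x'}2\Big|_s^s\le\frac{|x|_s^s+|x'|_s^s}{2}.$$

### 7.2 The Hard Problems

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. Let $A=1+4\sup|\chi'|+\sup|\chi''|$, a universal constant.

Take integers $n\ge1$, $J\ge0$ and $p\in[2,s]$, and let $m\in\{1,2,4,\dots\}$. Assume that $m=1$ or $p=2$, and that
$$pm\le n,\qquad 2m\le\lambda,\qquad 9m\le\kappa,\qquad \Gamma:=\frac{\kappa}{120A}\sqrt{\frac pn}\ge2.\tag{4}$$
Let $N$ be a multiple of $m$ in $[16n,17n]$, and define
$$D=4^pN,\qquad \rho=5\sqrt{\frac n{pm}},\qquad K_*=\frac{2\sqrt{pD}}{N^{1/p}\sqrt m}\max\{\kappa,\sqrt D\},$$
$$r=\lceil K_*^{1/\gamma}\rceil,\qquad \delta=\Gamma r^{-\gamma}.$$
Then $\rho\ge5$ and $r^\gamma\ge K_*\ge\kappa/\sqrt m>\sqrt m$. In particular $r\ge2$.

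Both lower bounds follow from the next result.

**Proposition 3.** *If $d\ge2Dr^J$, there is a finite family of problems in $\mathcal F(b)$ such that every estimator satisfies, on at least one of them,*
$$\mathbb P\Big(|\hat\beta-\beta^*|_s\ge\frac1{120}\min\Big\{\frac b{\sqrt m},\ \sqrt{\frac pn}\,\Gamma^J\Big\}\Big)\ge\frac12 .$$
*These problems have $\nabla^2G=I$ and $\nabla^2g\succeq\frac14I$. If $m=1$, they have $\frac12I\preceq\nabla^2g\preceq\frac32I$.*

We first construct the family and then verify its properties in three lemmas.

**The code.** Split the $D$ coordinates into $N$ blocks of size $4^p$. Consider the $4^{pN}$ vectors in $\{0,1\}^D$ with exactly one $1$ per block. At most $2^N4^{pN/2}$ of them differ from a given one in fewer than $N/2$ blocks. Greedy selection therefore gives a subset $\mathcal Z$ with
$$\log|\mathcal Z|\ge(p-1)N\log2\ge\frac{pN}3,\qquad |z-z'|_p\ge N^{1/p}\quad(z\ne z').\tag{5}$$

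**The samples.** A sample is a triple $\xi=(P,y,\varepsilon)$. Under $\Pi_z$, it is generated from three independent ingredients.

- $P$ is the diagonal projection of $\mathbb R^D$ onto a uniformly random residue class of coordinates modulo $m$.
- $\eta\in\{\pm1\}^D$ has independent coordinates with $\mathbb E\eta_i=z_i/\rho$. We set $y=m\rho P\eta$.
- $\varepsilon\in\{\pm1\}^{\mathcal Z}$ has $\varepsilon_z=1$, and its other entries are independent fair signs.

Put $Q=(I+mP)/2$, and let $u_{z'}=Qz'-y$ for every $z'\in\mathcal Z$. Then $\frac12I\preceq Q\preceq mI$. Under $\Pi_z$ we have $\mathbb EQ=I$, $\mathbb Ey=z$ and $\mathbb Eu_z=0$.

Call a vector $u$ *dominated* if $|u_i|\le3\rho Q_{ii}$ for all $i$. Every $u_{z'}$ is dominated, since $|y_i|\le2\rho Q_{ii}$.

**The rotation.** Divide the coordinates into consecutive groups of size $m$. The diagonal entries of $Q$ sum to $m$ on each group. Let $W$ be the orthogonal matrix that acts on each group as a Hadamard matrix with entries $\pm m^{-1/2}$. Every dominated $u$ satisfies
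$$|u|_1\le3\rho D,\qquad |Q^{-1/2}u|_2\le3\rho\sqrt D,\qquad |Wu|_s\le3\rho\sqrt m\,D^{1/s}=15\sqrt{n/p}\,D^{1/s}.\tag{6}$$
Because $m=1$ or $p=2$, the matrix $W$ preserves the $\ell^p$-norm. Hölder's inequality and $D^{1/p}=4N^{1/p}$ give
$$N^{-1/p}|x|_p\le4D^{-1/s}|Wx|_s\qquad(x\in\mathbb R^D).\tag{7}$$

**The perturbation.** Let $\phi(v)=\chi(N^{-1/p}|v|_p)$. By (2), $\phi$ is twice continuously differentiable, with
$$|\langle\nabla\phi,h\rangle|\le AN^{-1/p}|h|_p,\qquad |h^\top\nabla^2\phi\,h|\le A^2pN^{-2/p}|h|_p^2 .\tag{8}$$
By (5), the functions $\phi(\cdot-z')$, $z'\in\mathcal Z$, have disjoint supports. Define $T:\mathbb R^D\to\mathbb R^D$ by $T(w)_i=48\rho\sin(w_i/(48\rho))$, and set
$$\Psi(v,w)=\sum_{z'\in\mathcal Z}\varepsilon_{z'}\,\phi(v-z')\,\big\langle u_{z'},T(w-z')\big\rangle .$$
For $x=(x_0,\dots,x_J)\in(\mathbb R^D)^{J+1}$, let
$$f(x,\xi)=\sum_{l=0}^J\Big(\frac12x_l^\top Qx_l-\delta^l\langle y,x_l\rangle\Big)-\sum_{l=1}^J\delta^{2l}\,\Psi\big(\delta^{1-l}x_{l-1},\,\delta^{-l}x_l\big).$$

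**The embedding.** Define the Euclidean isometry $V_l:\mathbb R^D\to\mathbb R^{Dr^{J-l}}$ by
$$V_lv=r^{-(J-l)/2}(Wv,\dots,Wv).$$
It satisfies $|V_lv|_s=r^{-\gamma(J-l)}|Wv|_s$ and, by Hölder's inequality, $|WV_l^\top h|_s\le r^{\gamma(J-l)}|h|_s$. Hence every $D\times D$ matrix $M$ satisfies
$$\|V_lMV_{l'}^\top\|_{s\to s}\le r^{\gamma(l-l')}\|WMW^\top\|_{s\to s}.\tag{9}$$
The block-diagonal matrix $V=\mathrm{diag}(V_0,\dots,V_J)$ has at most $2Dr^J\le d$ rows. Append zero rows until it has $d$ rows, and define
$$g(\beta,\xi)=f(V^\top\beta,\xi)+\tfrac12|(I-VV^\top)\beta|_2^2 .$$
The function $g$ is the same for all $z$. Only the law $\Pi_z$ varies.

**Lemma 1 (Minimizers and noise).** *Under $\Pi_z$, we have $\nabla^2G=I$, and the minimizer is $\beta_z^*=V(z,\delta z,\dots,\delta^Jz)$. Put $\Delta=\delta^JD^{1/s}/4$ and $M_0=15\sqrt{n/p}\,D^{1/s}r^{-\gamma J}$. On the support of $\Pi_z$,*
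$$|\nabla g(\beta_z^*,\xi)|_s\le M_0.$$
*Moreover, $|\beta_z^*|_s\le8\sqrt m\,\Delta$, and $|\beta_z^*-\beta_{z'}^*|_s\ge\Delta$ for $z'\ne z$.*

*Proof.* Fix $v,w$. A term of $\Psi(v,w)$ with $z'\ne z$ has mean zero because $\varepsilon_{z'}$ is a fair sign independent of $(P,y)$. The term with $z'=z$ has mean zero because $\mathbb Eu_z=0$. Thus $G(\beta)=\frac12|\beta|_2^2-\langle\beta_z^*,\beta\rangle$.

At $(v,w)=(z,z)$ we have $\nabla_v\Psi=0$ and $\nabla_w\Psi=\varepsilon_zu_z=u_z$. At $x=V^\top\beta_z^*$, it follows that $\nabla_{x_0}f=u_z$ and
$$\nabla_{x_l}f=\delta^l(Qz-y)-\delta^lu_z=0\qquad(1\le l\le J).$$
Hence $|\nabla g(\beta_z^*,\xi)|_s=|V_0u_z|_s\le M_0$ by (6).

The entries of $Wz$ are at most $\sqrt m$ in absolute value. Since $\Gamma\ge2$,
$$|\beta_z^*|_s\le\sum_{l=0}^J\delta^lr^{-\gamma(J-l)}|Wz|_s=\delta^J|Wz|_s\sum_{l=0}^J\Gamma^{l-J}\le2\delta^J\sqrt m\,D^{1/s}=8\sqrt m\,\Delta.$$
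Finally, level $J$ alone gives $|\beta_z^*-\beta_{z'}^*|_s\ge\delta^J|W(z-z')|_s\ge\Delta$, by (5) and (7). ∎

**Lemma 2 (Hessian bounds).** *For all $\beta,\xi$,*
$$\tfrac14I\preceq\nabla^2g\preceq2mI,\qquad\|\nabla^2g\|_{s\to s}\le\kappa.$$
*If $m=1$, then $\frac12I\preceq\nabla^2g\preceq\frac32I$.*

*Proof.* Put $S=48A\rho\sqrt{pD}\,N^{-1/p}$ and $\omega=\delta S$. The definitions give $\Gamma S=2\kappa\sqrt{pD}/(N^{1/p}\sqrt m)$, so
$$\omega\le\Gamma S/K_*=\min\{1,\ \kappa/\sqrt D\}.\tag{10}$$

At any point, at most one codeword contributes to $\Psi$ and its derivatives. Each coordinate function of $T$ is bounded by $48\rho$, its derivative by $1$, and its second derivative by $1/(48\rho)$. Together with (6), (8) and $|h|_p\le|h|_2$, this gives the following bounds on the blocks of $\nabla^2\Psi$.

(a) $\Psi_{ww}$ is diagonal, with $|(\Psi_{ww})_{ii}|\le Q_{ii}/16$.

(b) $\Psi_{wv}=\tilde u\,(\nabla\phi)^\top$ for some dominated $\tilde u$. Hence $\|Q^{-1/2}\Psi_{wv}\|_{2\to2}\le3\rho\sqrt D\,AN^{-1/p}\le S/16$.

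(c) $\|\Psi_{vv}\|_{2\to2}\le3\rho D\cdot48\rho\cdot A^2pN^{-2/p}=S^2/16$.

The Hessian of $f$ is block tridiagonal. The $l$-th perturbation contributes $-\Psi_{ww}$ to block $(l,l)$ and $-\delta^2\Psi_{vv}$ to block $(l-1,l-1)$. It contributes $-\delta\Psi_{wv}$ to block $(l,l-1)$, and the transpose to block $(l-1,l)$.

*Euclidean bounds.* For $h=(h_0,\dots,h_J)$, write $q_l=h_l^\top Qh_l$, so that $|h_l|_2^2\le2q_l$. By (a)–(c) and $\omega\le1$,
$$\Big|h^\top\nabla^2f\,h-\sum_{l=0}^Jq_l\Big|\le\frac1{16}\sum_{l=1}^J\big(q_l+2\sqrt{q_l}\,|h_{l-1}|_2+|h_{l-1}|_2^2\big)\le\frac38\sum_{l=0}^Jq_l .$$
Now $\nabla^2g=V\nabla^2f\,V^\top+(I-VV^\top)$ and $\frac12I\preceq Q\preceq mI$, with $Q=I$ when $m=1$. Both Euclidean claims follow.

*The $\ell^s$ bound.* The matrix $VV^\top$ averages the copies within each level and vanishes on the appended coordinates. Thus $\|I-VV^\top\|_{s\to s}\le2$.

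The $\ell^s$ operator norm of a block tridiagonal matrix is at most the sum, over its three diagonals, of the largest block norm on that diagonal. We bound the blocks of $V\nabla^2f\,V^\top$ using (9), (10), and the inequality $\|M\|_{s\to s}\le\sqrt D\|M\|_{2\to2}$ on $\mathbb R^D$.

- *Blocks $(l,l)$.* By (a), $W(Q-\Psi_{ww})W^\top$ consists of $m\times m$ diagonal blocks with entries at most $17/16$ in absolute value. Its norm is at most $17m/16$. The term $\delta^2\Psi_{vv}$ adds at most $\sqrt D\,\omega^2/16\le\kappa/16$. At the two end levels one of the perturbation terms is absent, and the same bound holds.

- *Blocks $(l-1,l)$.* By (b), the norm is at most $r^{-\gamma}\sqrt D\sqrt m\,\omega/16\le\kappa/16$.

- *Blocks $(l,l-1)$.* By (7) and (8), $|\langle\nabla\phi,W^\top h\rangle|\le4AD^{-1/s}|h|_s$. With (b) and (6), the norm is at most
$$r^\gamma\delta\cdot15\sqrt{n/p}\,D^{1/s}\cdot4AD^{-1/s}=60A\Gamma\sqrt{n/p}=\kappa/2 .$$

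Altogether $\|\nabla^2g\|_{s\to s}\le2+17m/16+5\kappa/8\le\kappa$, because $\kappa\ge9m$. ∎

**Lemma 3 (Information).** *If $z$ is uniform on $\mathcal Z$, every estimator of $z$ from $n$ samples is wrong with probability at least $1/2$.*

*Proof.* Let $\Pi_0$ be the law of $\xi$ when all entries of $\eta$ and $\varepsilon$ are fair signs. A sign with mean $a$ has divergence at most $a^2$ from a fair sign. The vector $y$ reveals only the coordinates of $\eta$ selected by $P$. On average, $N/m$ of these have mean $1/\rho$, and the rest have mean zero. Fixing $\varepsilon_z=1$ contributes $\log2$. Therefore
$$\mathrm{KL}(\Pi_z\|\Pi_0)\le\frac N{m\rho^2}+\log2=\frac{pN}{25n}+\log2 .$$
Since $N\ge16n$ and $p\ge2$, we have $pN/25+(n+1)\log2\le pN/6$. The claim follows from (5) and Fano's inequality. ∎

*Proof of Proposition 3.* Let $\tau=\min\{1/M_0,\ b/(8\sqrt m\,\Delta)\}$, and replace $g(\beta,\xi)$ by $\tau^2g(\beta/\tau,\xi)$. This preserves the Hessian bounds. It multiplies the minimizers, and the gradients at the minimizers, by $\tau$. Take the support of $\Pi_z$ as the sample space of the $z$-th problem. By Lemmas 1 and 2 and (4), all these problems belong to $\mathcal F(b)$.

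The minimizers are $\tau\Delta$-separated. An estimate with error below $\tau\Delta/2$ therefore identifies $z$ by rounding to the nearest minimizer. The observed losses are functions of $\xi_1,\dots,\xi_n$, so Lemma 3 applies. For some $z$, the error is thus at least $\tau\Delta/2$ with probability at least $1/2$. It remains to note that $\Delta/M_0=\sqrt{p/n}\,\Gamma^J/60$. ∎

### 7.3 Proofs for Section 2

*Proof of Proposition 1.* Translate so that $\beta^*=0$, and take $p=\bar s$. Write
$$\Phi(x)=x-\alpha\nabla G(x),\qquad \zeta_k(x)=\nabla g(x,\xi_k)-\nabla G(x).$$
For $\alpha\le1/\lambda$, Assumption 2 shows that the symmetric matrix $I-\alpha\nabla^2G$ has absolute row and column sums at most $1-\alpha$. By the Riesz–Thorin theorem, its $\ell^p$ operator norm is at most $1-\alpha$. Interpolation between $\ell^2$ and $\ell^s$ likewise gives $\|\nabla^2g\|_{p\to p}\le\kappa$. Hence
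$$|\Phi(x)|_p\le(1-\alpha)|x|_p,\qquad|\zeta_k(x)|_p\le e+2\kappa|x|_p.\tag{11}$$
Apply (3) to $\beta_k=\Phi(\beta_{k-1})-\alpha\zeta_k(\beta_{k-1})$. With $a_k=\mathbb E|\beta_k|_p^2$ and $\alpha=1/(16p\kappa^2)$,
$$a_k\le(1-\alpha)a_{k-1}+p\alpha^2(2e^2+8\kappa^2a_{k-1})=(1-\alpha/2)a_{k-1}+2e^2p\alpha^2 .$$
Thus $a_n\le e^2b^2\exp(-\alpha n/2)+e^2/(4\kappa^2)$. Take square roots. ∎

*Proof of Theorem 1.* Let $\kappa\ge240A$ and $n_0=\lfloor p\kappa^2/(240A)^2\rfloor$. For small enough $c$ we have $n\le n_0$. An estimator may discard samples, so it suffices to treat sample size $n_0$. Conditions (4) hold for $n_0$ with $m=1$.

Here $D\le17p4^p\kappa^2$ and $K_*\le2\sqrt p\,D\kappa$. So for a universal $C_1$,
$$\log(2Dr^J)\le C_1(J+1)(p+\log\kappa)/\gamma .$$
Choose $J+1=\lfloor\gamma\log d/(C_1(p+\log\kappa))\rfloor$, which is at least one by assumption. Since $\Gamma\ge2$ and $\sqrt{p/n_0}\ge1/\kappa$, Proposition 3 gives the lower bound $c\min\{b,2^J/\kappa\}$. Substituting $J$ proves the theorem. ∎

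*Proof of Corollary 1.* For (i), apply Theorem 1 with $p=\lfloor s\rfloor\ge s/2$ and let $d\to\infty$. This gives $\sup_d\mathcal R_n(b)\ge2c_0b$ for $n\le cs\kappa^2$ and a universal $c_0$. Proposition 1 gives $\sup_d\mathcal R_n(b)\le c_0b$ when $n\ge Cs\kappa^2$ and $b\ge C/\kappa$.

For (ii), take $p=\lceil Cn/\kappa^2\rceil$ with $C$ large enough for the sample-size condition of Theorem 1. Since $n\ge\kappa^2\log\kappa$, we have $p+\log\kappa\le C'n/\kappa^2$ for a universal $C'$. The dimension condition then follows from $n\le c\kappa^2\log d$, and $d^{c\gamma/(p+\log\kappa)}\ge e^{c't}$ for a universal $c'>0$. ∎

### 7.4 Proofs for Section 3

*Proof of Theorem 2.* Take $p=2$, and let $m$ be the largest power of two not exceeding $\max\{1,\lambda/9\}$. Then $\lambda/18\le m\le\lambda/2$. Conditions (4) follow from $\lambda\le n\le c\kappa^2$ when $c$ is small.

We have $D=16N\le272n$ and $\sqrt D\le17\kappa$. Hence $K_*\le200\kappa/\sqrt m\le CK$, and
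$$2Dr^J\le Cn(CK)^{J/\gamma}.$$
Now apply Proposition 3. ∎

*Proof of Theorem 3.* Translate so that $\beta^*=0$. Keep $p=\bar s$, $\Phi$ and $\zeta_k$ from the proof of Proposition 1. Define
$$h(x,x')=\langle\nabla G(x)-\nabla G(x'),x-x'\rangle.$$
Assumption 2 gives $h(x,x')\ge|x-x'|_2^2$. Co-coercivity gives
$$|\nabla G(x)-\nabla G(x')|_2^2+\mathbb E|\zeta_k(x)-\zeta_k(x')|_2^2=\mathbb E|\nabla g(x,\xi)-\nabla g(x',\xi)|_2^2\le\lambda h(x,x').\tag{12}$$

*Step 1: The initialization.* Let $\beta_k$ and $\beta_k'$ be two SGD sequences driven by the same samples. Expanding the square and using (12),
$$\mathbb E|\beta_k-\beta_k'|_2^2\le\mathbb E|\beta_{k-1}-\beta_{k-1}'|_2^2-(2\alpha-\alpha^2\lambda)\,\mathbb Eh(\beta_{k-1},\beta_{k-1}')\le(1-\alpha)\,\mathbb E|\beta_{k-1}-\beta_{k-1}'|_2^2.\tag{13}$$
This accounts for the first term of the theorem. It remains to bound the SGD sequence $x_k$ started at $x_0=0$.

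*Step 2: Approximations in $\ell^p$.* Set $x_k^{(0)}=0$ for all $k$ and $x_0^{(j)}=0$ for all $j$. For $j,k\ge1$, define
$$x_k^{(j)}=\Phi(x_{k-1}^{(j)})-\alpha\,\zeta_k(x_{k-1}^{(j-1)}).$$
The last term is centered given $\xi_1,\dots,\xi_{k-1}$. Let $t_j=\sup_k\||x_k^{(j)}|_p\|_2$. By (3) and (11),
$$\mathbb E|x_k^{(j)}|_p^2\le(1-\alpha)\,\mathbb E|x_{k-1}^{(j)}|_p^2+p\alpha^2(e+2\kappa t_{j-1})^2 .$$
Thus $t_j\le\sqrt{p\alpha}\,(e+2\kappa t_{j-1})$. Since $t_0=0$,
$$t_J\le e\sqrt{p\alpha}\sum_{j=0}^{J-1}(2\kappa\sqrt{p\alpha})^j.\tag{14}$$

*Step 3: The remainder in $\ell^2$.* Put $a_k^{(j)}=\mathbb E|x_k-x_k^{(j)}|_2^2$ and $h_k^{(j)}=\mathbb Eh(x_k,x_k^{(j)})$, so that $h_k^{(j)}\ge a_k^{(j)}$. For $j\ge1$,
$$x_k-x_k^{(j)}=\Phi(x_{k-1})-\Phi(x_{k-1}^{(j)})-\alpha\big(\zeta_k(x_{k-1})-\zeta_k(x_{k-1}^{(j-1)})\big).$$
The noise difference is conditionally centered, so (12) gives
$$a_k^{(j)}\le a_{k-1}^{(j)}-(2\alpha-\alpha^2\lambda)h_{k-1}^{(j)}+\alpha^2\lambda h_{k-1}^{(j-1)} .$$
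For $j=0$, (12) and $|\nabla g(0,\xi)|_2\le d^\gamma$ give
$$a_k^{(0)}\le a_{k-1}^{(0)}-(2\alpha-2\alpha^2\lambda)h_{k-1}^{(0)}+2\alpha^2d^{2\gamma}.$$
Both coefficients in parentheses are at least $3\alpha/2$. Hence, for every $i\ge1$,
$$a_i^{(j)}+\alpha h_{i-1}^{(j)}\le(1-\alpha/2)\,a_{i-1}^{(j)}+\begin{cases}\alpha^2\lambda\, h_{i-1}^{(j-1)},&j\ge1,\\ 2\alpha^2d^{2\gamma},&j=0.\end{cases}$$
Fix $k$, multiply by $(1-\alpha/2)^{k-i}$, and sum over $1\le i\le k$. With $H_j=\alpha\sum_{i=1}^k(1-\alpha/2)^{k-i}h_{i-1}^{(j)}$, we obtain
$$a_k^{(0)}+H_0\le4\alpha d^{2\gamma},\qquad a_k^{(j)}+H_j\le\alpha\lambda H_{j-1}\quad(j\ge1).$$
The choice of $J$ ensures $d^\gamma\le K^J$. Therefore
$$\big\||x_k-x_k^{(J)}|_2\big\|_2\le2\sqrt\alpha\,d^\gamma(\alpha\lambda)^{J/2}\le2\sqrt\alpha\,(\kappa\sqrt\alpha)^J\le e\sqrt{p\alpha}\,(2\kappa\sqrt{p\alpha})^J.\tag{15}$$
Since $|x_k|_s\le|x_k^{(J)}|_p+|x_k-x_k^{(J)}|_2$, the theorem follows from (13)–(15). ∎

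*Proof of Theorem 4.* (i) Since $\sqrt\kappa\le K\le\kappa$, we have $\log d=K^{o(1)}$. Moreover,
$$n=d^{o(1)},\qquad \kappa/\sqrt n=K^{\theta+o(1)},\qquad n/\lambda=K^{2-2\theta+o(1)}.$$
In particular, $\lambda\le n\le c\kappa^2$ for large $d$. The largest $J$ allowed in Theorem 2 is $(\gamma+o(1))\log d/\log K$. This gives
$$\mathcal R_n(\sqrt d)\ge c\min\big\{d^{1/2-o(1)},\ n^{-1/2}K^{(\theta+o(1))J}\big\}=d^{\,\theta\gamma+o(1)}.$$

For the upper bound, take $\alpha=4(\log d)/n$. Then $\alpha\lambda\to0$ and $2\kappa\sqrt{\bar s\alpha}=K^{\theta+o(1)}$. Since $|\beta^*|_2\le d$, the first term in Theorem 3 is at most one for $k\ge n/2$. The second term is $d^{\theta\gamma+o(1)}$, because again $J=(\gamma+o(1))\log d/\log K$. This bounds every iterate with $k\ge n/2$, and the triangle inequality bounds their average.

(ii) The upper bound follows by the same calculation after letting $k\to\infty$ in Theorem 3.

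For the lower bound, let $n=\lceil4(\log d)/\alpha\rceil$, which satisfies the hypothesis of (i). Couple SGD started at $0$ with a stationary sequence $\beta_k^\circ$. The bound on $a_k^{(0)}$ in Step 3 gives
$$\big\||\beta_0^\circ|_2\big\|_2\le|\beta^*|_2+2\sqrt\alpha\,d^\gamma\le2d.$$
By (13), $\||\beta_n-\beta_n^\circ|_2\|_2\le2/d$. Since $\beta_n$ is an estimator based on $n$ samples,
$$\sup_{\mathcal F(\sqrt d)}\big\||\beta^\circ-\beta^*|_s\big\|_2\ge\mathcal R_n(\sqrt d)-2/d=d^{\,\theta\gamma+o(1)}.\qquad∎$$

### 7.5 Proof for Section 4

*Proof of Proposition 2.* Let $\mathcal K_0=\mathbb R^d$ and
$$\mathcal K_k=\{\beta:|\nabla g(\beta,\xi_i)|_s\le1\text{ for all }i\le k\}.$$
The gradients are affine, so these nested sets are closed and convex. They all contain $\beta^*$. Let $v_k$ be the point of least $\ell^s$-norm in $\mathcal K_k$, so that $|v_k|_s\le b$.

The midpoint of $v_{k-1}$ and $v_k$ lies in $\mathcal K_{k-1}$ and hence has norm at least $|v_{k-1}|_s$. Clarkson's inequality gives
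$$|v_k-v_{k-1}|_s^s\le2^{s-1}\big(|v_k|_s^s-|v_{k-1}|_s^s\big).$$
Summing over $k$ yields $\sum_{k=1}^n|v_k-v_{k-1}|_s^s\le(2b)^s$.

Put $F_k=\nabla g(v_{k-1},\xi_k)$. Since $v_k\in\mathcal K_k$, we have $|F_k|_s\le1+\kappa|v_k-v_{k-1}|_s$. By the triangle and power mean inequalities,
$$\Big(\frac1n\sum_{k=1}^n|F_k|_s^2\Big)^{1/2}\le1+2\kappa b\,n^{-1/s}.$$

Define $\hat\beta=n^{-1}\sum_{k=1}^n(v_{k-1}-F_k)$. Because $\nabla^2G=I$, the conditional mean of $F_k$ given the past is $v_{k-1}-\beta^*$. Thus $\beta^*-\hat\beta$ is the average of the martingale differences $F_k-\mathbb E[F_k\mid\xi_1,\dots,\xi_{k-1}]$. Applying (3) repeatedly with $p=s$, and then Jensen's inequality,
$$\mathbb E|\hat\beta-\beta^*|_s^2\le\frac{4s}{n^2}\sum_{k=1}^n\mathbb E|F_k|_s^2\le\frac{4s}n\big(1+2\kappa b\,n^{-1/s}\big)^2.\qquad∎$$
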